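# A successive repacking algorithm for the multiple knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The successive algorithm for the multiple knapsack problem solves one knapsack at a time and never revises a decision. We study what is gained by going on to re-solve any $k$ knapsacks jointly, using their own items and the unpacked items, until no such step increases the profit. The answer depends on the ratio of the largest to the smallest capacity. Fix an upper bound $\Delta$ on this ratio and put $d=\max\{1,\lceil\log_2\Delta\rceil\}$. For any number of knapsacks, every packing that cannot be improved in this way has relative error $O((\log^2k/k)^{1/d})$, and some such packings have relative error $\Omega(k^{-1/d})$. Hence, up to a logarithmic factor, $k=\epsilon^{-d}$ is necessary and sufficient for all of them to be within $1-\epsilon$ of the optimum. If the capacity ratio is unrestricted, their worst-case ratio is $1/2$ for every $k$.

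**Keywords** Multiple knapsack problem · Local search · Worst-case analysis · Iterated rounding

## 1 Introduction

In the multiple knapsack problem (MKP) there are $m$ knapsacks with capacities $0<c_1\le\dots\le c_m$, and items $j$ with weights $w_j>0$ and profits $p_j\ge0$. Items are to be assigned to knapsacks, within the capacities, so as to maximize the assigned profit.

The problem is strongly NP-hard. Kellerer (1999) gave a polynomial time approximation scheme for identical capacities, and Chekuri and Khanna (2005) gave one for arbitrary capacities. Jansen (2009) obtained an efficient scheme. These schemes are elaborate, whereas a fixed number of knapsacks can be solved exactly by plain dynamic programming in pseudo-polynomial time. One would therefore like to know how far a solver for a few knapsacks can take us on an instance with many.

The simplest approach fills the knapsacks one after another, each optimally from the remaining items. Chekuri and Khanna (2005) showed that this gives at least $1/2$ of the optimum, and at least $1-1/e$ for identical capacities. Wang and Xing (2009) studied the version $H^m$ that takes the knapsacks in nondecreasing order of capacity, and determined its worst-case ratios for $m=2$ and $m=3$. A notable feature of their result is that the ratio is a step function of the capacities. For $m=3$ it ranges from $3/5$ to $3/4$ and changes at thresholds such as $c_2=2c_1$.

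This paper lets the algorithm return to knapsacks it has already filled and re-solve $k$ of them at a time. The known guarantees for such local search come from more general problems, and they do not approach 1. Re-solving one knapsack at a time gives ratio $1/2$, up to the accuracy of the solver (Fleischer et al. 2011). For general set systems the guarantee still tends to $1/2$ when $k$ is fixed and $m$ grows (de Jong and Uetz 2020). Local search for weighted set packing also retains a constant gap (Arkin and Hassin 1998). Grüttemeier et al. (2025) study the complexity of finding an improvement that moves few items in MKP, rather than the quality of the resulting packing.

We show that for MKP with bounded capacity ratio the guarantee does approach 1, uniformly in $m$, and we determine the rate up to a logarithmic factor. Here too there is a step function of the capacities, but it appears in the exponent. Each time the capacity ratio passes one of the values $2,4,8,\dots$, the number of knapsacks that must be re-solved together grows by a factor of about $1/\epsilon$.

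Several ingredients of the proof are classical. Lemma 3 combines the grouping and iterated rounding of Karmarkar and Karp (1982) with the method of Beck and Fiala (1981); see also Eisenbrand et al. (2013) for the connection between packing and discrepancy. Emptying the least profitable knapsacks to absorb rounding errors is familiar from the schemes cited above, and cutting alternating paths is standard for matchings. To our knowledge, the way these are combined across capacity scales and the matching instances are new.

Section 2 describes the algorithm and summarizes the results. Section 3 proves the error bound and gives instances showing that its exponent is tight. Section 4 bounds the number of repacking steps and lists open questions.

## 2 Preliminaries

### 2.1 Notations

A *packing* $S=(S_1,\dots,S_m)$ consists of disjoint item sets with $w(S_i)\le c_i$. Here $w(\cdot)$ and $p(\cdot)$ denote total weight and total profit. We also write $S$ for the set of all packed items, and $S(K)=\bigcup_{i\in K}S_i$. Let $z=p(S)$, let $z^*$ be the optimal profit, and let $R$ be the set of items outside $S$. The *relative error* of $S$ is $1-z/z^*$.

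**Successive repacking algorithm $H^m_k$:**

Step 1. Compute a packing by $H^m$.

Step 2. Look for a set $K$ of at most $k$ knapsacks that can be packed with a larger profit from the items of $S(K)\cup R$. If there is one, repack it and repeat Step 2. Otherwise stop.

For $\theta\ge0$, call $S$ *$(k,\theta)$-stable* if no packing that differs from $S$ in at most $k$ knapsacks has profit greater than $z+\theta$. For $\theta=0$ we say *$k$-stable*. The output of $H^m_k$ is $k$-stable. The output of $H^m$ is already 1-stable, so $H^m_1=H^m$.

Let $e(k,\Delta)$ be the supremum of the relative errors of all $k$-stable packings, over all instances with $c_m/c_1\le\Delta$. Upper bounds on $e(k,\Delta)$ apply to $H^m_k$ and to any other choice of starting packing. Our lower bounds concern the worst stable packing, and we do not claim that it is reached from the output of $H^m$.

Logarithms are to base 2. From now on, the constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

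### 2.2 Summary of results

Let $k\ge2$, $\Delta\ge1$ and $d=\max\{1,\lceil\log\Delta\rceil\}$. Theorems 1–3 give

$$
\frac{1}{115\cdot8^d}\,k^{-1/d}\ \le\ e(k,\Delta)\ \le\ O(d)\left(\frac{\log^2k}{k}\right)^{1/d}. \tag{1}
$$

Theorem 4 treats unrestricted capacities. Table 1 lists the cases.

**Table 1** The worst relative error of a $k$-stable packing. In the first four rows $\Delta$ is fixed, and constant and logarithmic factors are omitted.

| Bound on $c_m/c_1$ | Relative error | $k$ needed for error $\epsilon$ |
|---|---|---|
| $1\le\Delta\le2$ | $k^{-1}$ | $\epsilon^{-1}$ |
| $2<\Delta\le4$ | $k^{-1/2}$ | $\epsilon^{-2}$ |
| $4<\Delta\le8$ | $k^{-1/3}$ | $\epsilon^{-3}$ |
| $2^{d-1}<\Delta\le2^d$ | $k^{-1/d}$ | $\epsilon^{-d}$ |
| none | $1/2$ | no $k$ suffices if $\epsilon<1/2$ |

The factor two enters as follows. If all capacities lie in $[b,2b]$, an item of weight at most $b$ fits into every knapsack, and a knapsack holds at most one heavier item. The light items can be placed approximately, and the heavy ones form a matching problem.

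## 3 Successive repacking algorithm $H^m_k$

We begin with three lemmas. The first disposes of light items and the second of heavy items. The third selects a few knapsacks that represent the whole instance.

**Lemma 1** *Let $P$ be a packing, and let $K$ be a set of knapsacks of capacity at least $b$. Let $Z$ be a set of items outside $P$, each of weight at most $b$, and put $t=2w(Z)/b+1$. If $t\le|K|$, then by changing at most $t$ knapsacks of $K$ we obtain a packing of profit at least $p(P)+p(Z)-tz^*/|K|$.*

*Proof* First Fit packs $Z$ into at most $t$ bins of size $b$, since all its bins but one are more than half full. Empty that many knapsacks of $K$, choosing the least profitable ones, and put the bins into them. The loss is at most $t\,p(P)/|K|$, and $p(P)\le z^*$. □

**Lemma 2** *Let $K$ be a set of knapsacks of capacity at most $2b$, and let $0\le x_i\le c_i$ for $i\in K$. Let $X$ be a set of items that can be placed in $K$ with at most one item per knapsack. Suppose that, for an integer $r\ge1$,*

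$$
g(y):=|\{j\in X:w_j\ge y\}|-|\{i\in K:x_i\ge y\}|\le r\qquad\text{for all }y>0 .
$$

*Then there are a set $K'\subseteq K$ with $\sum_{i\in K'}(c_i-x_i)\le4rb$ and a placement of $X$, with at most one item per knapsack, in which each $i\notin K'$ receives weight at most $x_i$.*

*Proof* By Hall's theorem, such a placement exists for $K'$ if and only if every $y>0$ lies in at least $g(y)$ of the intervals $(x_i,c_i]$ with $i\in K'$. This holds for $K'=K$. Take a minimal $K'$ for which it holds.

Suppose that some point lies in $2r+1$ of the intervals. Among these, mark $r$ that extend furthest to the left and $r$ that extend furthest to the right. Every point of an unmarked one lies in at least $r$ marked intervals. The unmarked interval can therefore be removed, contrary to minimality.

So every point of $(0,2b]$ is covered at most $2r$ times, and the total length is at most $4rb$. □

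In our applications, knapsack $i$ also holds other items, of total weight at most $c_i-x_i$. To place $X$ it then suffices to *evict* these other items from the knapsacks of $K'$. The evicted weight is at most $4rb$.

**Lemma 3** *Let $k\ge2$, $\lambda=\lceil\log k\rceil$ and $B>0$. Let $(D_u)_{u\in\mathcal U}$ and $(Q_u)_{u\in\mathcal U}$ be two partitions of the same item set $J$, with empty parts allowed, such that $w(D_u)\le4B$ and $w(Q_u)\le2B$. Let $J_0=\{j\in J:w_j>B\}$. Let $\gamma_u$ be real, let $\nu_u,\beta_u\ge0$, and let $0<\delta\le1$ satisfy $\delta|\mathcal U|\le k$. Then there is a set $I\subseteq\mathcal U$ with the following properties.*

*(a) We have $\gamma(I)\ge\delta\gamma(\mathcal U)$ and $\nu(I)\le\delta\nu(\mathcal U)+O(\lambda)\max_u\nu_u$. The latter bound also holds with $\beta$ in place of $\nu$.*

*(b) For every $y>0$, the set $D(I)$ contains at most $O(\lambda)$ more items of $J_0$ of weight at least $y$ than $Q(I)$ does.*

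*(c) Apart from items of total weight $O(\lambda^2)B$, the set $D(I)\setminus J_0$ can be distributed among the elements of $I$ so that each $u$ receives weight at most $w(Q_u\setminus J_0)$.*

Here $\gamma(I)=\sum_{u\in I}\gamma_u$ and $D(I)=\bigcup_{u\in I}D_u$, and similarly for the other symbols.

*Proof* For $0\le h\le\lambda$, let $J_h$ consist of the items with $B2^{-h}<w_j\le B2^{1-h}$, listed in nonincreasing order of weight. The remaining items form a set $T$, and each of them weighs at most $B/k$. Define $u(j)$ and $u'(j)$ by $j\in D_{u(j)}\cap Q_{u'(j)}$. For $x\in[0,1]^{\mathcal U}$ and an initial segment $F$ of some $J_h$, put

$$
\varphi_F(x)=\sum_{j\in F}\bigl(x_{u(j)}-x_{u'(j)}\bigr).
$$

Start with $x_u=\delta$ for all $u$, so that every $\varphi_F$ is zero. We change $x$ in rounds. Each round keeps the integral coordinates fixed and preserves the five sums

$$
\sum_ux_u,\quad\sum_u\gamma_ux_u,\quad\sum_u\nu_ux_u,\quad\sum_u\beta_ux_u,\quad\sum_{j\in T}w_j\bigl(x_{u(j)}-x_{u'(j)}\bigr). \tag{2}
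$$

At the start of a round, let $\Phi$ be the set of fractional coordinates and let $f=\min\{|\Phi|,k\}$. Let $\tilde x$ be $x$ with all coordinates outside $\Phi$ replaced by zero. Then $\sum_u\tilde x_u\le f$.

Give $j\in J_h$ the mass $2^{-h}(\tilde x_{u(j)}+\tilde x_{u'(j)})$, which is at most 2. Since $2^{-h}<w_j/B$, the total mass is at most $6f$. Cut each list $J_h$ into consecutive blocks of mass at most 26, so that all its blocks except the last have mass at least 24. There are at most $f/4+\lambda+1$ blocks.

For each block we also preserve the two sums $\sum_jx_{u(j)}$ and $\sum_jx_{u'(j)}$ over the block. Together with (2), this gives at most $f/2+2\lambda+7$ equations. Move to a vertex of the polytope that they define in $[0,1]^\Phi$. This vertex has at most $f/2+2\lambda+7$ fractional coordinates. Hence after $O(\lambda)$ rounds at most $8\lambda+28$ fractional coordinates remain.

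In one round, blocks contained in $F$ contribute nothing to the change of $\varphi_F$. At most one block meets $F$ partially. Its contribution is at most the new sum of its variables $x_{u(j)}$ with $u(j)\in\Phi$, plus the old sum of its variables $x_{u'(j)}$ with $u'(j)\in\Phi$. By the block equations, this is at most $26\cdot2^h$.

Finally, round each remaining fractional $x_u$ to 1 if $\gamma_u>0$, and to 0 otherwise. Let $I=\{u:x_u=1\}$. Property (a) follows from (2). Rounding one coordinate changes $\varphi_F$ by at most $6\cdot2^h$. Therefore

$$
|D(I)\cap F|-|Q(I)\cap F|\le O(\lambda)2^h \tag{3}
$$

for every initial segment $F$ of $J_h$. The case $h=0$ gives (b).

Let $h\ge1$. By (3) and Hall's theorem, all but $O(\lambda)2^h$ items of $D(I)\cap J_h$ can be matched to distinct items of $Q(I)\cap J_h$ that are at least as heavy. Give each matched item to the element $u$ for which $Q_u$ contains its partner. The unmatched items weigh $O(\lambda)B$ for each $h$, and so $O(\lambda^2)B$ in all.

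By (2), we also have $w(D(I)\cap T)\le w(Q(I)\cap T)+O(\lambda)B$. Distribute $D(I)\cap T$ greedily, allowing weight $w(Q_u\cap T)$ for $u$. If items are left over, each $u\in I$ has less than $B/k$ of this allowance unused. As $|I|\le k+O(\lambda)$, the items left over weigh $O(\lambda)B$. This proves (c). □

### 3.1 The error bound

The next theorem is more general than the upper bound in (1), since it counts only those scales at which capacities actually occur.

**Theorem 1** *There is an absolute constant $C$ with the following property. Suppose that $c_m/c_1\le\Delta$ and that the capacities are covered by $d$ intervals of the form $[b,2b]$. Then, for $k\ge2$ and $\theta\ge0$, every $(k,\theta)$-stable packing satisfies*

$$
z^*-z\le C\,d\left(\frac{\Delta\log^2k}{k}\right)^{1/d}z^*+m\theta .
$$

If $\Delta\le2^d$, then $d$ intervals suffice and $\Delta^{1/d}\le2$. This gives the upper bound in (1).

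*Proof* Put $\lambda=\lceil\log k\rceil$. We prove that there are absolute constants $N_0,C_0,C_1\ge1$, with $N_0$ an integer, such that

$$
z^*-z\le\frac{C_1d}{N}z^*+m\theta \tag{4}
$$

for every integer $N\ge N_0$ with $k\ge C_0\Delta N^d\lambda^2$.

To deduce the theorem, let $\xi=(k/(C_0\Delta\lambda^2))^{1/d}$. If $\xi\ge N_0$, apply (4) with $N=\lfloor\xi\rfloor$. Otherwise use $z^*-z\le z^*\le N_0z^*/\xi$.

We prove (4) by induction on $d$. For $d=1$ the set $\bar U$ below is empty, and no induction hypothesis is needed. The constants hidden in $O(\cdot)$ do not depend on $N_0$, $C_0$ or $C_1$.

**Part 1: upper and lower knapsacks.** Divide the knapsacks into classes $K_1,\dots,K_g$ as follows. Let $2b_\ell$ be the largest capacity not yet classified, and let $K_\ell$ consist of the unclassified knapsacks with capacity in $[b_\ell,2b_\ell]$. The largest capacities of different classes differ by a factor greater than two, so $g\le d$.

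Let $W_\ell$ be the total capacity of $K_1\cup\dots\cup K_\ell$. Let $L$ be the first index such that $L=g$ or $W_{L+1}>NW_L$. Put

$$
U=K_1\cup\dots\cup K_L,\qquad W=W_L,\qquad B=b_1,\qquad n_1=|K_1|,
$$

and let $\bar U$ be the set of all other knapsacks. By the choice of $L$,

$$
Bn_1\le W\le2BN^{L-1}n_1,\qquad|U|\le W/c_1\le\Delta N^{L-1}n_1. \tag{5}
$$

If $\bar U\ne\emptyset$, put $V=K_{L+1}$, $b=b_{L+1}$ and $a=W/b$. In this case $L\le d-1$ and $c_1\le2b<B$, and

$$
n_1\le a\le2\Delta N^{L-1}n_1,\qquad|V|\ge(N-1)a/2. \tag{6}
$$

If $\bar U=\emptyset$, everything below that concerns $V$ is omitted.

Call an item *huge* if its weight exceeds $B$. Huge items fit only into $K_1$, with at most one per knapsack. Call an item *large* if its weight lies in $(b,2b]$, and *small* if its weight is at most $b$. Within $\bar U$, large items fit only into $V$, again with at most one per knapsack.

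**Part 2: paths.** Let $O$ be an optimal packing. For $i,i'\in K_1$, draw an arc from $i$ to $i'$ if $S_i$ and $O_{i'}$ contain the same huge item. This divides $K_1$ into directed cycles and directed paths, where a path may consist of one knapsack.

For a path $(i_1,\dots,i_r)$, the huge item of $O_{i_1}$ is its *entering* item, and the huge item of $S_{i_r}$ is its *leaving* item. Either may be absent. The huge items of $O$ on the path are those of $S$ on the path, with the leaving item replaced by the entering item. Define paths in $V$ in the same way, using large items.

On each path with more than $N$ knapsacks, number the arcs consecutively. Choose a residue class modulo $N$ whose items have the least total profit, and delete these items from $O$. From now on $O$ denotes the resulting packing, and the paths are taken with respect to it. Every path now has at most $N$ knapsacks, and

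$$
p(O)\ge z^*-z^*/N. \tag{7}
$$

Call a path of $V$ *attached* if its entering item is in $S(U)$ or its leaving item is in $O(U)$. Each of these two sets has weight at most $W$, so there are at most $2a$ attached paths. Let $E$ and $F$ be the sets of entering and leaving items of the attached paths.

Let $A$ be the set of small items in $S(U)\cap O(\bar U)$, and let $A'$ be the set of small items in $O(U)\cap S(\bar U)$. Then

$$
\begin{aligned}
S(U)\cap O(\bar U)&=A\cup(E\cap S(U)),& E&\subseteq S(U)\cup R,\\
O(U)\cap S(\bar U)&=A'\cup(F\cap O),& F&\subseteq S(V).
\end{aligned} \tag{8}
$$

**Part 3: the lower knapsacks.** Put

$$
\Omega=\bigl(O(\bar U)\setminus(A\cup E)\bigr)\cup A'\cup F .
$$

By (8), $\Omega$ is disjoint from $S(U)$. We show that most of its profit can be packed into $\bar U$.

Start from the packing $O$ on $\bar U$ and delete $A$. On each attached path, replace the large items of $O$ by those of $S$. To do so, apply Lemma 2 with $r=1$, where $x_i$ is the weight of the large item of $O_i$, or zero if there is none. This evicts small items of weight at most $4b$ per path.

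The evicted items and $A'$ are small, and together they weigh at most $8ab+W=9ab$. Put them into $V$ by Lemma 1, which applies by (6) when $N_0$ is large enough. We obtain a packing of $\bar U$ with profit at least $p(\Omega)-O(z^*/N)$.

Now consider the instance with knapsacks $\bar U$ and all items outside $S(U)$. Its optimum is at most $z^*$, and its capacities are covered by $d-1$ intervals. The restriction of $S$ to $\bar U$ is $(k,\theta)$-stable in this instance. The induction hypothesis gives

$$
p(\Omega)-p(S(\bar U))\le O(z^*/N)+\frac{C_1(d-1)}{N}z^*+|\bar U|\theta. \tag{9}
$$

If $\bar U=\emptyset$, then $\Omega=\emptyset$ and (9) is trivial.

**Part 4: units.** Let $\mathcal U$ consist of the knapsacks of $U$, the paths of $K_1$, and the attached paths of $V$. We call these *units*. For a unit $u$, the set $D_u$ will contain the items that need a place when $u$ is selected. The set $Q_u$ will describe the space that $u$ offers, and $\gamma_u$ will be the change in profit.

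Let $G$ be the set of huge items. For a path, let $e^+$ and $e^-$ be the sets, each of size at most one, containing its entering and leaving item. The data of the units are given in Table 2.

**Table 2** The units

| Unit | $D_u$ | $Q_u$ | $\gamma_u$ | $\beta_u$ |
|---|---|---|---|---|
| knapsack $i\in U$ | $(S_i\cap G)\cup((S_i\cap O)\setminus A)\cup((O_i\cap R)\setminus G)$ | $O_i\setminus A'$ | $p((O_i\cap R)\setminus G)-p(S_i\setminus(O\cup G))$ | $w(S_i\cap A)$ |
| path of $K_1$ | $e^+$ | $e^-$ | $p(e^+)-p(e^-)$ | $0$ |
| attached path | $(e^+\cap R)\cup(e^-\cap O)$ | $e^+$ | $p(e^+\cap R)-p(e^-\setminus O)$ | $4b$ |

Let $\nu_u$ be the number of knapsacks in $u$.

Each of the families $(D_u)$ and $(Q_u)$ contains every huge item of $S\cup O$ exactly once. By (8), the other items of each family are those of $((O(U)\setminus A')\cup E)\setminus G$, again once each. So the two families partition the same set. Also $w(D_u)\le4B$ and $w(Q_u)\le2B$.

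By (5) and (6),

$$
|\mathcal U|\le\nu(\mathcal U)\le|U|+n_1+2aN\le6\Delta N^{d-1}n_1,\qquad\beta(\mathcal U)\le9W, \tag{10}
$$

where the term $2aN$ is present only if $L\le d-1$. Moreover, $\nu_u\le N$ and $\beta_u\le2B$ for all $u$.

From the definitions,

$$
\begin{aligned}
\gamma(\mathcal U)&=p\bigl((O(U)\cup E)\cap R\bigr)-p\bigl((S(U)\cup F)\setminus O\bigr),\\
p(\Omega)-p(S(\bar U))&=p\bigl((O(\bar U)\setminus E)\cap R\bigr)-p\bigl(S(\bar U)\setminus(O\cup F)\bigr).
\end{aligned}
$$

Adding these equations gives

$$
p(O)-z=\gamma(\mathcal U)+p(\Omega)-p(S(\bar U)). \tag{11}
$$

It remains to bound $\gamma(\mathcal U)$.

**Part 5: a repacking of few knapsacks.** Put $\delta=\min\{1,N\lambda^2/n_1\}$. By (10), $\delta|\mathcal U|\le k$ when $C_0\ge6$. If $\delta<1$, choose $I\subseteq\mathcal U$ by Lemma 3. If $\delta=1$, take $I=\mathcal U$. Call the units in $I$ *selected*.

We modify $S$ in four steps. Along the way we collect two sets $Z_1$ and $Z_2$ of items that are temporarily without a place.

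(i) Take all items out of the selected knapsacks, and take the huge items out of the knapsacks on the selected paths of $K_1$. Discard the leaving items of these paths. Discard also the non-huge items taken out that are not in $O$. Put the items taken out that belong to $A$ into $Z_2$.

(ii) On each selected attached path, take out the large items, and discard the leaving item if it is not in $O$. Apply Lemma 2 with $r=1$ to the large items of $O$ on this path, where $x_i$ is the weight of the large item of $S_i$, or zero if there is none. Place these items accordingly, except that the place of the entering item is only reserved. The evicted small items weigh at most $4b$ per path, and we put them into $Z_2$.

(iii) Every item of $D(I)\setminus G$ is now available, since it belongs to $R$ or was taken out in (i) or (ii). Distribute these items according to Lemma 3(c), and put the exceptional ones into $Z_1$. A selected knapsack $i$ receives weight at most $w(O_i\setminus G)$. A selected attached path receives at most the weight of its entering item, and this goes into the reserved place. A path of $K_1$ receives nothing.

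(iv) Let $K^+$ consist of the selected knapsacks of $K_1$ and all knapsacks on selected paths of $K_1$. Let $X$ be the set of huge items of $S(K^+)$, with the leaving items of the selected paths replaced by their entering items. The set $X$ can be placed in $K^+$ with at most one item per knapsack: follow $O$ on the selected paths and $S$ elsewhere.

For $i\in K^+$, put $x_i=w(O_i\cap G)$ if the knapsack $i$ is itself a selected unit, and $x_i=w(S_i\cap G)$ otherwise. The present contents of $i$ weigh at most $c_i-x_i$. The knapsacks that are not selected units cancel from the function $g$ of Lemma 2, which leaves

$$
g(y)=|\{j\in D(I)\cap G:w_j\ge y\}|-|\{j\in Q(I)\cap G:w_j\ge y\}| .
$$

By Lemma 3(b), this is at most $O(\lambda)$. Lemma 2 therefore places $X$ after evicting non-huge items of weight $O(\lambda)B$. Add these to $Z_1$.

If $\delta=1$, we carry out (iii) and (iv) more simply. Each non-huge item goes to the unit $u$ for which $Q_u$ contains it, and the huge items are placed as in $O$. Then $Z_1=\emptyset$.

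Let $P$ be the resulting packing. It differs from $S$ in at most $\nu(I)$ knapsacks. Comparing the added and discarded items with Table 2, we find

$$
p(P)+p(Z_1)+p(Z_2)=z+\gamma(I)\ge z+\delta\gamma(\mathcal U). \tag{12}
$$

**Part 6: completing the repacking.** Suppose that $\delta<1$. The items of $Z_1$ weigh at most $B$ each and $O(\lambda^2)B$ in total. Since $n_1>N\lambda^2$, Lemma 1 applies to $K_1$ and $Z_1$ when $N_0$ is large enough. It changes $O(\lambda^2)$ knapsacks and loses

$$
O(\lambda^2/n_1)\,z^*=O(\delta/N)\,z^* .
$$

If $\delta=1$, this step is not needed.

The items of $Z_2$ are small, and $w(Z_2)\le\beta(I)$. If $\delta=1$, then $\beta(I)\le9W$. If $\delta<1$, then $\delta W\ge N\lambda^2B$ by (5), so Lemma 3(a) and (10) give $\beta(I)=O(\delta W)$. In both cases $\delta a\ge\delta n_1\ge1$. Thus Lemma 1, applied to $V$ and $Z_2$, has $t=O(\delta a)$. By (6), the lemma applies when $N_0$ is large enough, and it loses $O(\delta/N)z^*$.

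By (6), (10) and Lemma 3(a), the total number of knapsacks changed is at most

$$
6\Delta N^d\lambda^2+O(\lambda N)+O(\lambda^2)+O(\delta a)=O(\Delta N^d\lambda^2).
$$

This is at most $k$ when $C_0$ is large enough. Stability and (12) now give

$$
\delta\gamma(\mathcal U)\le\theta+O(\delta/N)\,z^* .
$$

Since $1/\delta\le n_1\le|U|$, we obtain

$$
\gamma(\mathcal U)\le|U|\theta+O(z^*/N). \tag{13}
$$

Combining (7), (9), (11) and (13) yields

$$
z^*-z\le O(z^*/N)+\frac{C_1(d-1)}{N}z^*+m\theta .
$$

Taking $C_1$ at least as large as the constant in the first term proves (4). □

### 3.2 Tightness of the exponent

#### 3.2.1 Capacity ratio at most two

**Theorem 2** *For all $k\ge1$ and $\Delta\ge1$ we have $e(k,\Delta)\ge1/(4k-1)$.*

*Proof* We use identical knapsacks.

**Instance 1** There are $m=2k$ knapsacks of capacity $m$, and $m(m-1)$ items of weight and profit 1. One further item has weight $m$ and profit $k$. The packing $S$ puts $m-1$ unit items into each knapsack.

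An improvement must pack the further item. If it changes $t\le k$ knapsacks, it loses at least $t(m-1)-(t-1)m=m-t\ge k$ unit items. So $S$ is $k$-stable. All the items can be packed together, so the relative error is $k/(m(m-1)+k)=1/(4k-1)$. □

#### 3.2.2 Larger capacity ratios

**Theorem 3** *Let $d\ge2$ and $\Delta>2^{d-1}$. For all $k\ge1$ we have $e(k,\Delta)\ge k^{-1/d}/(115\cdot8^d)$.*

*Proof* The instance has $d$ levels, and only one item is unpacked. To insert it profitably, items must be shifted along a chain of $N$ knapsacks at level 1. Each shift pushes an item down to level 2, where it starts a chain of its own, and so on. We show that no shortcut avoids changing a constant fraction of the $N^d$ knapsacks at the last level.

**Instance 2** Let $N=\max\{5\cdot4^d,\lceil(4k)^{1/d}\rceil\}$, let $\tau>0$ be small, and put $u_\ell=(2N)^{d-\ell}$ for $1\le\ell\le d$. The items and knapsacks of level $\ell$ are given in Tables 3 and 4. The numbers $s_\ell$ are defined downwards from $s_d=1$ by

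$$
s_\ell=(\text{capacity of }P_{\ell+1,1})+2N\tau u_\ell .
$$

**Table 3** Items of Instance 2

| Item | Copies | Weight | Nominal profit |
|---|---|---|---|
| $X_{\ell,t}$, for $0\le t\le N$ | $N^{\ell-1}$ | $s_\ell+(N-t)\tau u_\ell$ | $(2N-t)u_\ell$ |
| $Y_\ell$, for $\ell<d$ | $N^\ell$ | $s_\ell+(N+1)\tau u_\ell$ | $4Nu_\ell$ |
| $Y'_\ell$, for $\ell<d$ | $N^\ell$ | $s_\ell+(N+2)\tau u_\ell$ | $(4N+1)u_\ell$ |

**Table 4** Knapsacks of Instance 2, where $1\le t\le N$

| Knapsack | Copies | Capacity | Contents in $S$ | Contents in $O$ |
|---|---|---|---|---|
| $P_{\ell,t}$, for $\ell<d$ | $N^{\ell-1}$ | $w(X_{\ell,t})+w(Y'_\ell)$ | $X_{\ell,t},\,Y'_\ell$ | $X_{\ell,t-1},\,Y_\ell$ |
| $T_\ell$, for $\ell<d$ | $N^\ell$ | $w(Y_\ell)+w(X_{\ell+1,0})$ | $Y_\ell,\,X_{\ell+1,0}$ | $Y'_\ell$ |
| $P_{d,t}$ | $N^{d-1}$ | $w(X_{d,t-1})$ | $X_{d,t}$ | $X_{d,t-1}$ |

The profit of an item is its nominal profit, with one exception. The unique copy of $X_{1,0}$ has profit $N^d/2$ less than its nominal profit $(2N)^d$. This item is the only one that $S$ leaves out.

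As $\tau\to0$, the capacity of $P_{\ell,1}$ tends to $2^{d-\ell}$. Choose $\tau$ so small that $(2N+1)\tau u_1<1$ and all capacities are less than $\min\{\Delta,2^d\}$. All weights and capacities are at least 1. Hence the capacity ratio is less than $\Delta$, and a knapsack holds fewer than $2^d$ items. Both $S$ and $O$ are feasible.

The item $X_{\ell+1,0}$ fits into $P_{\ell+1,1}$, so the definition of $s_\ell$ shows that $T_\ell$ has capacity less than $2s_\ell$. Consequently $P_{\ell,1}$ is the largest knapsack of level $\ell$, and no item of level $\ell$ fits into a knapsack of a later level.

In any one knapsack, the items of levels later than $\ell$ have total nominal profit at most

$$
2^d\cdot5Nu_{\ell+1}=5\cdot2^{d-1}u_\ell\le Nu_\ell. \tag{14}
$$

Define the *excess* of knapsack $i$ as the largest nominal profit of a set that fits into it, minus the nominal profit of $S_i$. We bound the excess for each type.

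*The knapsack $P_{\ell,t}$ with $\ell<d$.* Its contents in $S$ have nominal profit $(6N+1-t)u_\ell\ge(5N+1)u_\ell$. By (14), a set with at most one item of level $\ell$ is no better.

Two items of level $\ell$ leave less than one unit of room, so nothing can be added to them. Two items from the types $Y_\ell,Y'_\ell$ do not fit together. Two items of type $X$ give at most $4Nu_\ell$. The item $X_{\ell,t'}$ fits with $Y'_\ell$ only if $t'\ge t$, and with $Y_\ell$ only if $t'\ge t-1$. In both cases the nominal profit is at most $(6N+1-t)u_\ell$. The excess is therefore 0.

*The knapsack $T_\ell$.* Since $2Nu_{\ell+1}=u_\ell$, its contents in $S$ have nominal profit $(4N+1)u_\ell$. It holds at most one item of level $\ell$. By (14), a set containing neither $Y_\ell$ nor $Y'_\ell$ gives at most $3Nu_\ell$.

If a set contains $Y_\ell$ and an item of level $\ell+1$, that item must be of type $X$, and nothing else fits. Such a set is no better than the contents in $S$. Beside $Y'_\ell$, the remaining room is

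$$
s_{\ell+1}+N\tau u_{\ell+1}-\tau u_\ell<s_{\ell+1},
$$

so no item of level $\ell+1$ fits.

Thus a positive excess can come only from items of levels later than $\ell+1$, and by (14) it is at most $5\cdot2^{d-1}u_{\ell+1}$. The total excess of all knapsacks of type $T$ is at most

$$
\sum_{\ell=1}^{d-1}N^\ell\cdot5\cdot2^{d-1}(2N)^{d-\ell-1}\le5\cdot4^{d-1}N^{d-1}\le N^d/4 .
$$

*The knapsack $P_{d,t}$.* It holds a single item $X_{d,t'}$ with $t'\ge t-1$, so its excess is $u_d=1$.

Any packing better than $S$ must contain $X_{1,0}$. If it differs from $S$ in at most $k\le N^d/4$ knapsacks, its gain is at most

$$
k+N^d/4-N^d/2\le0 .
$$

Hence $S$ is $k$-stable.

The packings $O$ and $S$ have the same nominal profit in every knapsack of level $\ell<d$. In each of the $N^d$ knapsacks of level $d$, the packing $O$ has one more. Thus $z^*\ge z+N^d/2$. On the other hand,

$$
z\le\sum_{\ell=1}^d11N^{\ell+1}u_\ell\le11\cdot2^dN^{d+1}.
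$$

The relative error is therefore at least $1/(23\cdot2^dN)$. Since $N\le5\cdot4^dk^{1/d}$, the theorem follows. □

#### 3.2.3 Unrestricted capacities

**Theorem 4** *For every $k\ge1$, the infimum of $z/z^*$ over all instances and all $k$-stable packings is $1/2$. This remains true for instances with only two different capacities.*

*Proof* The guarantee is the standard one (see Fleischer et al. 2011). If $O$ is optimal, stability gives $p(O_i\cap R)\le p(S_i)$ for every $i$. Hence $z^*\le z+p(O\cap R)\le2z$. The following instance shows that this cannot be improved.

**Instance 3** Let $n>k$. There are $n$ knapsacks of capacity 1 and one of capacity $n$. There are $n$ items of weight and profit 1, and one further item of weight $n$ and profit $n-k$. The packing $S$ puts all unit items into the large knapsack.

An improvement must put the further item into the large knapsack. If at most $k$ knapsacks change, at most $k-1$ unit items can then be kept. The profit is at most $n-1$, so $S$ is $k$-stable. Finally, $z/z^*=n/(2n-k)$, which tends to $1/2$ as $n\to\infty$. □

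## 4 Conclusion and extension

We have determined, up to a logarithmic factor, how many knapsacks must be re-solved together for every locally optimal packing to be nearly optimal. For a fixed bound $\Delta$ on the capacity ratio the answer is $\epsilon^{-d}$, where $d=\max\{1,\lceil\log\Delta\rceil\}$, whatever the number of knapsacks.

The parameter $\theta$ in Theorem 1 allows us to bound the number of repacking steps as well.

**Theorem 5** *Fix $\Delta\ge1$ and let $d=\max\{1,\lceil\log\Delta\rceil\}$. For $0<\epsilon\le1/2$ there is a $k=O(\epsilon^{-d}\log^2(1/\epsilon))$, with a constant depending on $\Delta$, such that the following holds whenever $c_m/c_1\le\Delta$. Let $z_0$ be the profit found by $H^m$, and let $H^m_k$ accept only repackings that gain more than $\epsilon z_0/(2m)$. Then it stops after at most $2m/\epsilon$ repackings, with profit at least $(1-\epsilon)z^*$.*

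*Proof* The output of $H^m$ is 1-stable, so $z^*\le2z_0$ by Theorem 4. The total gain is therefore at most $z_0$, which bounds the number of repackings. The final packing is $(k,\theta)$-stable with $m\theta=\epsilon z_0/2\le\epsilon z^*/2$. Choose $k$ so that the first term in Theorem 1 is at most $\epsilon z^*/2$. □

Each search in Step 2 takes at most $m^k$ calls to an exact solver for at most $k$ knapsacks. The resulting method is not faster than the known approximation schemes. Its interest is that it needs no rounding of the data and no linear program; these appear only in the analysis.

Two questions remain open. The first is the exact logarithmic factor in (1). The second is whether the particular starting packing produced by $H^m$ leads to a better exponent than the worst stable packing does.

## References

Arkin EM, Hassin R (1998) On local search for weighted $k$-set packing. Math Oper Res 23:640–648

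Beck J, Fiala T (1981) "Integer-making" theorems. Discrete Appl Math 3:1–8

Chekuri C, Khanna S (2005) A polynomial time approximation scheme for the multiple knapsack problem. SIAM J Comput 35:713–728

de Jong J, Uetz M (2020) The quality of equilibria for set packing and throughput scheduling games. Int J Game Theory 49:321–344

Eisenbrand F, Pálvölgyi D, Rothvoß T (2013) Bin packing via discrepancy of permutations. ACM Trans Algorithms 9(3), Article 24

Fleischer L, Goemans MX, Mirrokni VS, Sviridenko M (2011) Tight approximation algorithms for maximum separable assignment problems. Math Oper Res 36:416–431

Grüttemeier N, Morawietz N, Sommer F (2025) Fantastic flips and where to find them: a general framework for parameterized local search on partitioning problems. In: Proceedings of WADS 2025, LIPIcs 349, Article 32

Jansen K (2009) Parameterized approximation scheme for the multiple knapsack problem. SIAM J Comput 39:1392–1412

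Karmarkar N, Karp RM (1982) An efficient approximation scheme for the one-dimensional bin-packing problem. In: Proceedings of FOCS 1982, pp 312–320

Kellerer H (1999) A polynomial time approximation scheme for the multiple knapsack problem. In: Proceedings of RANDOM-APPROX 1999, LNCS 1671, pp 51–62

Wang Z, Xing W (2009) A successive approximation algorithm for the multiple knapsack problem. J Comb Optim 17:347–366
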